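# Spurious Limits and Sharp Iteration Bounds for $H^1$ Trust-Region Methods with Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a trust-region method in the $H^1$ metric for total-variation problems with an $L^2$ cost, including a semilinear elliptic control problem. We compute the $L^2$ relaxation of its stationarity measure and show that it detects dual feasibility but not complementarity. For the control problem on a convex domain, with any data and any nonstationary starting point, the method can converge uniformly to a nonstationary control. In these runs every step minimizes a convex model exactly and is accepted. The model operators differ from any prescribed positive semidefinite, $L^2$-bounded curvature by suitably chosen rank-one terms that tend to zero. For nonincreasing $e_k>0$, perturbations of norm $O(e_k)$ guarantee a stationary accumulation point if and only if $\sum_k 1/(k^2e_k)=\infty$. The $O(\varepsilon^{-2})$ bound on outer trials is attained, for suitable bounded models, on each of these instances, including the convex ones. For piecewise affine controls on quasi-uniform meshes in dimension at least two, tolerances $o(h^{1/2})$ give stationary limits and tolerances $o(h)$ give strong convergence. Neither $o$ can be replaced by $O$.

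## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain and let $\beta>0$. We study

$$\min_z\ F(z):=f(z)+\beta|Dz|(\Omega),\tag{1.1}$$

where $f$ is smooth on $L^2(\Omega)$ and possibly nonconvex. The main example, for $N\le4$, $\alpha>0$, and $u_d\in L^2(\Omega)$, is

$$f(z)=\tfrac12\|u-u_d\|_{L^2}^2+\tfrac\alpha2\|z\|_{L^2}^2,\qquad -\Delta u+u^3=z,\quad u\in H_0^1(\Omega).\tag{1.2}$$

Antil [1] treats this problem by a trust-region method in $W=H^1(\Omega)$. In that metric the gradient operator is bounded, so proximal steps can be certified by primal–dual gaps. The proximal stationarity measure $\chi$ tends to zero, and $\chi\le\varepsilon$ is certified within $O(\varepsilon^{-2})$ trials. Accumulation points in the norm of $W$ are stationary, and the paper cautions that this conclusion need not extend to weak ones.

Descent, however, bounds the iterates only in $\mathrm{BV}\cap L^2$. We ask what the certificate says about their limits in $L^2$, and whether the iteration bound improves on this concrete problem.

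For convex functions with unbounded level sets, gradients can tend to zero along sequences that are not minimizing; see Auslender and Crouzeix [2] and Todd [14]. Jarre and Toint [10] build strictly convex functions on which Newton's method with line search fails. Chen, Li, and So [7] identify spurious stationary points of Bregman methods, near which iterates can stay for any prescribed finite time. Their mechanism is a singular kernel at the boundary of the feasible set. Here the metric is Hilbertian, the objective is given in advance, and the whole sequence converges to the wrong point.

The exponent in the $O(\varepsilon^{-2})$ bound is known to be sharp on objectives constructed for that purpose [5]. Leconte and Orban [11] obtain sharp bounds for growing model operators. For a fixed objective, bounds of this kind can be refined to $o(\varepsilon^{-2})$ [9], and for smooth convex objectives with bounded level sets the exponent improves [8]. Our lower bounds hold on every instance of (1.2) on a convex domain, even when $F$ is strongly convex on $L^2$.

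The results come from one observation. If $\nabla z$ is supported on a small set, any feasible multiplier can be aligned with $\nabla z$ at small cost in $L^2$. Such staircases approximate every control. We obtain four consequences.

1. The controls that are limits of points with $\chi\to0$ are exactly the dual feasible ones (Theorem 3.2).
2. Every dual feasible $H^1$ control that can be reached by a descent path is the limit of a run with exact model minimization. Curvature perturbations of size $k^{-a}$ suffice for any $a<1$. Perturbations of size $O(1/k)$ always leave a stationary accumulation point (Theorems 4.3 and 4.4).
3. For (1.2) on a convex domain, perturbations of size $k^{-a}$, $0\le a<1$, can force $c\,\varepsilon^{-2/(1+a)}$ trials from any nonstationary start (Theorem 4.6).
4. On quasi-uniform meshes with $N\ge2$, the stopping tolerance has two critical scales, $h^{1/2}$ and $h$. For strongly convex $f$, plain proximal-gradient steps can need $c\min\{\varepsilon^{-2},h^{-2}\}$ iterations from starts of bounded objective value (Theorems 5.1 and 5.2).

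Several tools are borrowed. The splitting of stationarity into dual feasibility and complementarity is familiar from Meyer [12]. The series criterion is an analogue of the growth conditions of Powell [13] and Toint [15]. Those conditions let model operators grow linearly, whereas ours requires the perturbations to decay. Its proof weighs the residual against the norm of the iterate, as in Cerami's condition [6]. The inverse estimate behind the scale $h^{1/2}$ is used for total variation by Bartels [3].

**Scope.** No statement of [1] is contradicted. The perturbations in our counterexamples are chosen adversarially within its hypotheses, and finitely many initial ones need not be small. Without perturbations, Theorem 4.4 gives a stationary accumulation point for the continuous versions of the curvature models used in [1], provided the steps achieve a fixed fraction of the optimal model decrease. Evaluations are exact, and Section 5 discretizes only the control.

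## 2. Problem setting

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The full $H^1$ norm is $\|\cdot\|_W$ and its dual norm is $\|\cdot\|_*$. Thus $\|v\|_*\le\|v\|\le\|v\|_W$, and $L^2$ embeds compactly in $W^*$.

The functional $\varphi(z):=\beta|Dz|(\Omega)\in[0,\infty]$ is weakly lower semicontinuous on $L^2$. We use the standard density property

$$\text{each }z\in L^2\text{ is the }L^2\text{ limit of some }v_n\in W\text{ with }\varphi(v_n)\to\varphi(z).\tag{2.1}$$

**Assumption 2.1.** The function $f\in C^1(L^2)$ has bounded sublevel sets. Its $L^2$ gradient is $G(z)=\alpha z+\lambda(z)$, where $\alpha>0$ and
$$\|\lambda(z)-\lambda(y)\|\le L_0\|z-y\|_* .$$

**Assumption 2.2.** The domain $\Omega$ is convex, and $\lambda(z)\in W$ for every $z\in L^2$.

Assumption 2.1 holds throughout. Assumption 2.2 is used only where stated. Appendix A.1 verifies the first for (1.2), and the second when $\Omega$ is convex. Denoising, with $f(z)=\frac\alpha2\|z-z_d\|^2$ and $z_d\in W$, is another example.

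Fix $L\ge\alpha+L_0$. Then $G$ is $L$-Lipschitz with respect to each of $\|\cdot\|$ and $\|\cdot\|_*$. The function $f-\frac\alpha2\|\cdot\|^2$ is weakly sequentially continuous, and $f$ is bounded below. The quantities $\|z\|$, $\|G(z)\|$, and $\varphi(z)$ are bounded on sublevel sets of $F$.

A control $z\in\mathrm{BV}\cap L^2$ is *stationary* if
$$(G(z),v-z)+\varphi(v)-\varphi(z)\ge0\qquad(v\in L^2).$$
Let $K:=\{\mu\in L^2(\Omega;\mathbb R^N):|\mu|\le\beta\text{ a.e.}\}$ and $\langle\nabla^*\mu,v\rangle:=\int_\Omega\mu\cdot\nabla v$. Define

$$\delta(z):=\min_{\mu\in K}\|G(z)+\nabla^*\mu\|_*,\qquad \ell(z):=\varphi(z)+(G(z),z).\tag{2.2}$$

The function $\delta$ is $L$-Lipschitz for $\|\cdot\|_*$, hence weakly sequentially continuous on $L^2$.

We call $z$ *dual feasible* if $\delta(z)=0$. By Hahn–Banach and (2.1), this means that $-(G(z),v)\le\varphi(v)$ for all $v\in L^2$. In that case $\ell(z)\ge0$. Since $\varphi$ is a seminorm on its domain, $z$ is stationary exactly when $\delta(z)=\ell(z)=0$.

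Fix $\tau>0$. For $z\in W$, the proximal step and stationarity measure of [1] are

$$p(z):=\arg\min_{d\in W}\Big\{(G(z),d)+\frac{\|d\|_W^2}{2\tau}+\varphi(z+d)\Big\},\qquad\chi(z):=\frac{\|p(z)\|_W}{\tau}.\tag{2.3}$$

By (2.1), a point $z\in W$ is stationary exactly when $\chi(z)=0$.

Write $A(z):=\{\nabla z\ne0\}$. We say that $\mu\in K$ is *aligned* with $z$ if $\mu\cdot\nabla z=\beta|\nabla z|$ a.e. The subdifferential of $\varphi|_W$ at $z$ consists of the functionals $\nabla^*\mu$ with $\mu$ aligned.

**Lemma 2.3 (Bounds for the stationarity measure).** For $z,v\in W$,

$$\delta(z)\le\chi(z)\le\min_{\mu\text{ aligned with }z}\|G(z)+\nabla^*\mu\|_*\le\delta(z)+2\beta|A(z)|^{1/2},\tag{2.4}$$

$$\varphi(z)-\varphi(v)+(G(z),z-v)\le\chi(z)\big(\|z-v\|_W+\tau\|G(z)\|+\tau\beta|\Omega|^{1/2}\big).\tag{2.5}$$

*Proof.* With $p=p(z)$, the functional $-G(z)-\tau^{-1}(p,\cdot)_W$ belongs to $\partial\varphi(z+p)\subset\nabla^*K$. This gives the first inequality in (2.4). For aligned $\mu$, monotonicity of $\partial\varphi$ gives
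$$\|p\|_W^2/\tau\le-\langle G(z)+\nabla^*\mu,p\rangle,$$
which proves the second. For the third, take a minimizer in (2.2) and replace it by $\beta\nabla z/|\nabla z|$ on $A(z)$.

The subgradient inequality at $z+p$ yields
$$\varphi(z+p)-\varphi(v)+(G(z),z+p-v)\le\tau^{-1}(p,v-z-p)_W\le\chi(z)\|z-v\|_W.$$
Replacing $z+p$ by $z$ changes the left side by at most $(\|G(z)\|+\beta|\Omega|^{1/2})\|p\|_W$. This proves (2.5). ∎

**Lemma 2.4 (Passage to the limit).** Suppose $z_n\rightharpoonup z$ in $L^2$, $z$ is dual feasible, and $\limsup_n\ell(z_n)\le0$. Then $z$ is stationary, $z_n\to z$ in $L^2$, and $F(z_n)\to F(z)$.

*Proof.* We have $\ell(z_n)=\varphi(z_n)+\alpha\|z_n\|^2+(\lambda(z_n),z_n)$. The last term converges, and the first two are weakly lower semicontinuous. Since $\ell(z)\ge0$, it follows that $\ell(z)=0$, $\varphi(z_n)\to\varphi(z)$, and $\|z_n\|\to\|z\|$. ∎

## 3. Relaxation of the stationarity certificate

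We first approximate a control by one whose gradient has small support and whose objective value is prescribed.

**Lemma 3.1 (Staircases).** Let $v,y\in W$, $c\ge F(v)$, $s\ge1$, and $0<r\le1$. There is $y'\in W$ with
$$\|y'-v\|_{L^\infty}\le r,\qquad|F(y')-c|\le r,\qquad\|y'\|_W\le Ms,$$
$$|A(y')|\le2|\Omega|s^{-2},\qquad\beta\int_{A(y')}|\nabla y|\le2\varphi(y)s^{-2}.$$
The constant $M$ depends only on the problem and on upper bounds for $\|v\|_W$ and $c$.

*Proof.* The sawtooth $\psi(x)=\operatorname{dist}(x_1,\varrho\mathbb Z)$ satisfies $|\psi|\le\varrho$ and $|\nabla\psi|=1$. The continuous function $a\mapsto\varphi(v+a\psi)$ is at most $c-f(v)$ at $a=0$, and it is at least $a\beta|\Omega|-\varphi(v)$. Hence some $\tilde v=v+a\psi$ satisfies
$$\varphi(\tilde v)=c-f(v),\qquad0\le a\le\frac{c-f(v)+\varphi(v)}{\beta|\Omega|}.$$
Thus $\|\nabla\tilde v\|$ is bounded independently of $\varrho$. For small $\varrho$, both $\|\tilde v-v\|_{L^\infty}$ and $|F(\tilde v)-c|$ are at most $r/2$.

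For $\epsilon>0$, put $P_\epsilon=\epsilon\mathbb Z+[0,\epsilon s^{-2})$ and $\Theta_\epsilon(t)=s^2\int_0^t\mathbf 1_{P_\epsilon}$. Then $|\Theta_\epsilon(t)-t|\le\epsilon$, and $y'=\Theta_\epsilon(\tilde v)$ has gradient $s^2\mathbf 1_{P_\epsilon}(\tilde v)\nabla\tilde v$.

The gradient of $\tilde v$ vanishes a.e. on the preimage of any null set. Therefore, for $0\le w\in L^1$, the image of the measure $w\mathbf 1_{A(\tilde v)}\,dx$ under $\tilde v$ has a density in $L^1(\mathbb R)$. Since $\mathbf 1_{P_\epsilon}\to s^{-2}$ weakly-$*$ in $L^\infty(\mathbb R)$,
$$\int_{A(y')}w\ \longrightarrow\ s^{-2}\int_{A(\tilde v)}w\qquad(\epsilon\downarrow0).$$
The choices $w=|\nabla\tilde v|$ and $w=|\nabla\tilde v|^2$ give $\varphi(y')\to\varphi(\tilde v)$ and $\|\nabla y'\|\to s\|\nabla\tilde v\|$. The choices $w=1$ and $w=|\nabla y|$ give the last two bounds. It remains to take $\epsilon$ small. ∎

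**Theorem 3.2 (The relaxed measure).** Let $z\in L^2$. If $y_n\in W$ and $y_n\rightharpoonup z$ in $L^2$, then $\liminf_n\chi(y_n)\ge\delta(z)$. Moreover, there are $y_n\in W$ with
$$y_n\to z\text{ in }L^2,\qquad F(y_n)\to F(z),\qquad\chi(y_n)\to\delta(z).$$

*Proof.* The first claim follows from (2.4) and weak continuity of $\delta$. For the second, take $v_n$ from (2.1) and apply Lemma 3.1 with $v=v_n$, $y=0$, $c=F(v_n)$, $s=n$, and $r=1/n$. Then $|A(y_n)|\to0$, so both ends of (2.4) tend to $\delta(z)$. ∎

The computable test has the same defect. For the primal candidate $z$ and an aligned multiplier $\mu$, the bound $U_\tau$ of [1, Section 3.1] equals $\|G(z)+\nabla^*\mu\|_*$. By (2.4), every dual feasible control is thus a limit of points that pass the test with tolerances tending to zero.

## 4. Trust-region limits and iteration counts

At $z^k\in W$, the method chooses a self-adjoint operator $B_k$ on $W$ and forms
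$$m_k(d)=f(z^k)+(G(z^k),d)+\tfrac12(B_kd,d)_W+\varphi(z^k+d),\qquad\operatorname{pred}_k(d)=m_k(0)-m_k(d).$$
A step $d_k$ with $\|d_k\|_W\le\Delta_k$ is judged by the ratio
$$\rho_k=\frac{F(z^k)-F(z^k+d_k)}{\operatorname{pred}_k(d_k)}.$$
Fix $0<\eta_1<\eta_2<1$. If $\rho_k<\eta_1$, the step is rejected and the radius is reduced by a fixed factor. Otherwise it is accepted. The radius then stays unchanged or, if $\rho_k\ge\eta_2$, grows by a fixed factor up to $\Delta_{\max}<\infty$. All these parameters, including $\Delta_0$, are arbitrary.

A *run* is an infinite sequence of nonstationary iterates generated in this way, with $\sup_k\|B_k\|<\infty$ and

$$\operatorname{pred}_k(d_k)\ge\nu\sup_{\|d\|_W\le\Delta_k}\operatorname{pred}_k(d)\tag{4.1}$$

for a fixed $\nu\in(0,1]$. The run is *exact* if $\nu=1$.

Condition (4.1) implies the Cauchy comparison required in [1, Algorithm 4.3]. Hence every run satisfies $\chi(z^k)\to0$ [1, Theorem 4.6]. With tolerance $\varepsilon$, that algorithm can follow the run and cannot stop while $\chi(z^k)>\varepsilon$.

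Fix any *reference curvature*, meaning a family of self-adjoint operators $H(z)$ on $W$ with

$$0\le(H(z)d,d)_W\le L\|d\|^2,\tag{4.2}$$

where $L$ is enlarged if necessary. Examples are $H=0$, the exact Hessian of a convex $C^2$ function $f$, and the continuous versions of both curvature models in [1, Section 7.1]. We write
$$B_k=H(z^k)+E_k .$$

A point $z^\star\in W$ is *accessible* from $z^0\in W$ if there are $\kappa>0$ and a Lipschitz path $\zeta:[0,1]\to W$ from $z^0$ to $z^\star$ with $F(\zeta(t))\le F(z^0)-\kappa t$. For convex $f$, this means simply that $F(z^\star)<F(z^0)$.

### 4.1. Construction of exact runs

Total variation is almost affine between two controls whose gradients barely overlap. The method can therefore be made to follow the segment joining them.

**Lemma 4.1 (Crossing a segment).** Let $y,y'\in W$, $w=y'-y$, and $R=F(y)-F(y')>0$. Suppose

$$3L\|w\|^2+4\beta\int_{A(y')}|\nabla y|\le R.\tag{4.3}$$

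Let $n\ge1$ be an integer, $d=w/n$, and $z=y+jd$ with $0\le j<n$. There is a positive semidefinite rank-one operator $E$ such that $d$ minimizes over all of $W$ the model at $z$ with $B=H(z)+E$. Moreover,

$$F(z)-F(z+d)\ge\operatorname{pred}(d)\ge\frac R{4n},\tag{4.4}$$

$$\|E\|\le\frac{2n}R\Big(\delta(y)+L\|w\|+2\beta|A(y)\cup A(y')|^{1/2}\Big)^2.\tag{4.5}$$

*Proof.* Start from a multiplier attaining $\delta(y)$. On $A(y')$, change it to be aligned with $z+d$. On $A(y)\setminus A(y')$, change it to $\beta\nabla y/|\nabla y|$. Call the result $\mu$.

Outside $A(y')$, the gradient of $z+d$ is a nonnegative multiple of $\nabla y$. Thus $\mu$ is aligned with $z+d$ on all of $\Omega$. Also,
$$\int\mu\cdot\nabla w\le\varphi(y')-\varphi(y)+2\beta\int_{A(y')}|\nabla y|.$$
Define $g\in W$ by
$$(g,v)_W=(G(z),v)+(H(z)d,v)_W+\int\mu\cdot\nabla v .$$
Since $z$ lies on the segment, $(G(z),w)\le f(y')-f(y)+\frac L2\|w\|^2$. Together with (4.2) and (4.3), this gives $(g,w)_W\le-R/2$.

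Put $a=-(g,d)_W\ge R/(2n)$ and $Ev=a^{-1}(g,v)_W\,g$. Then $g+Ed=0$. This is the optimality condition for the convex model, so $d$ is a global minimizer.

We have $\|E\|=\|g\|_W^2/a$. Now $\|H(z)d\|_W\le L\|d\|$ and $\|z-y\|+\|d\|\le\|w\|$. Hence $\|g\|_W$ is bounded by the parenthesis in (4.5), which proves that estimate.

Minimality gives $\operatorname{pred}(d)\ge\frac12(Bd,d)_W\ge a/2$. Finally,
$$F(z)-F(z+d)-\operatorname{pred}(d)\ge\tfrac12(Bd,d)_W-\tfrac L2\|d\|^2\ge\frac R{4n}-\frac R{6n^2}>0.\qquad∎$$

We now join staircases of increasing steepness. *Stage $i$* consists of the indices $2^i\le k<2^{i+1}$.

**Proposition 4.2 (Runs with prescribed scales).** Let $z^\star\in W$ be dual feasible and accessible from $z^0$, and let $F(z^\star)\le c^\star<F(z^0)$. There is $C_0\ge1$ with the following property.

Let $i_0$ be any positive integer, let $(s_i)_{i\ge i_0}$ be nondecreasing, and let $0<b_i\le1$. Suppose

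$$C_0\le s_i\le\frac{2^i}{C_0},\qquad\sum_{i\ge i_0}\frac{2^i}{b_is_i^2}\le\frac1{C_0}.\tag{4.6}$$

Then there is an exact run from $z^0$ in which every $E_k$ is positive semidefinite of rank one, every $\rho_k\ge1$, and
$$\|z^k-z^\star\|_{L^\infty}\to0,\qquad F(z^k)\to c^\star.$$
It satisfies

$$\|E_k\|\le C_02^{i_0},\qquad\chi(z^k)\ge\frac{2^{-i_0}}{C_0}\qquad(k<2^{i_0}),\tag{4.7}$$

$$\|E_k\|\le b_i,\qquad\chi(z^k)\ge\frac{c^\star-F(z^\star)}{C_0s_{i+1}}\qquad(k\text{ in stage }i\ge i_0).\tag{4.8}$$

*Proof.* Let $\zeta$ and $\kappa$ be as in the definition of accessibility. Decrease $\kappa$ so that $F(z^0)-\kappa>c^\star$. Let $\Lambda>0$ be a Lipschitz constant of $\zeta$, and let $J\ge\max\{2,48L\Lambda^2/\kappa\}$ be a power of two. Let $\Phi$ bound $\varphi$ on $\{F\le F(z^0)\}$. Put
$$\Gamma=3L+4\beta|\Omega|^{1/2},\qquad C_1=32\Phi+4\Gamma^2,\qquad R_i=\frac{C_12^i}{b_is_i^2}.$$
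Let $M\ge\|z^0\|_W$ be a constant for Lemma 3.1 that is valid for all $v$ on the path and all $c\le F(z^0)$. Choose $C_0$ so large that
$$C_0^2\ge J,\qquad\frac{8\Phi}{C_0^2}\le\frac\kappa{4J},\qquad\frac{2MJ}{C_0}\le\Delta_0,\qquad\frac{C_1}{C_0}\le F(z^0)-\kappa-c^\star.$$
It will be enlarged below, independently of $i_0$, $s_i$, and $b_i$.

*Nodes.* We prescribe certain iterates successively by Lemma 3.1. In each application, $y$ is the preceding node, beginning with $z^0$.

- At $k=j2^{i_0}/J$, for $1\le j\le J$, use $v=\zeta(j/J)$, $c=F(z^0)-\kappa j/J$, and $s=s_{i_0}$.
- At $k=2^i$, for $i>i_0$, use $v=z^\star$, $c=c^\star+\sum_{l\ge i}R_l$, and $s=s_i$.

The prescribed levels drop by $\kappa/J$ on each initial segment and by at least $R_i$ on stage $i$. Choose the tolerances $r$ tending to zero and so small that the following holds, in the notation of Lemma 4.1.

- On each initial segment, $R\ge\kappa/(2J)$ and $\|w\|\le2\Lambda/J$.
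- On stage $i$, $R\ge R_i/2$, and both endpoints are within $L^2$ distance $\min\{s_i^{-1},(R_i/(48L))^{1/2}\}$ of $z^\star$.

In both cases $3L\|w\|^2\le R/2$. The second term of (4.3) is at most $8\Phi/C_0^2\le R/2$ on an initial segment, and at most $8\Phi/s_i^2\le R_i/4\le R/2$ on stage $i$. Thus (4.3) holds on every segment.

*Steps.* Interpolate between nodes with equal steps, and take $E_k$ from Lemma 4.1. The steps have $W$ norm at most $2MJ/C_0$ initially and $4M/C_0$ afterwards, so none exceeds $\Delta_0$. By (4.4), all ratios are at least one and the radius never decreases. Each step therefore solves its trust-region subproblem and is accepted. The two limits follow from the choice of nodes.

*Operators.* On stage $i$ we have $\delta(y)\le L/s_i$, because $\delta(z^\star)=0$. The parenthesis in (4.5) is therefore at most $\Gamma/s_i$, and
$$\|E_k\|\le\frac{4\cdot2^i\,\Gamma^2}{R_is_i^2}\le b_i .$$
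On the initial segments, the parenthesis is uniformly bounded and $2n/R\le4\cdot2^{i_0}/\kappa$. This gives the first bound in (4.7).

*Stationarity measure.* For $z=z^k$ and $v=z^{k+1}$, the left side of (2.5) is at least $\operatorname{pred}_k(d_k)>0$. Hence no iterate is stationary. For $k<2^{i_0}$, (4.4) bounds it below by $\kappa2^{-i_0}/8$, which completes (4.7).

The second bound in (4.8) is trivial if $c^\star=F(z^\star)$. Otherwise take $v=z^\star$. On stage $i$, the left side of (2.5) is at least
$$F(z^k)-F(z^\star)-\frac L2\|z^k-z^\star\|^2\ge c^\star-F(z^\star)-\frac L{2C_0^2}\ge\frac{c^\star-F(z^\star)}2$$
for large $C_0$. Since $\|z^k\|_W\le Ms_{i+1}$, the bound follows. ∎

### 4.2. A sharp criterion for stationary accumulation points

Let $(e_k)_{k\ge1}$ be positive and nonincreasing.

**Theorem 4.3 (Prescribed limits).** Suppose $\sum_k1/(k^2e_k)<\infty$. Let $z^\star\in W$ be dual feasible and accessible from $z^0$, and let $F(z^\star)\le c^\star<F(z^0)$. Then an exact run from $z^0$ satisfies
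$$\|z^k-z^\star\|_{L^\infty}\to0,\qquad F(z^k)\to c^\star,\qquad\|E_k\|\le e_k\ \text{ for all large }k.$$
Every $E_k$ is positive semidefinite of rank one, and every $\rho_k\ge1$.

*Proof.* Replacing $e_k$ by $\min\{1,e_k\}$ preserves the hypothesis. Take $s_i=2^i/C_0$ and $b_i=e_{2^{i+1}}$. By monotonicity,
$$\sum_{i\ge i_0}\frac{2^i}{b_is_i^2}=C_0^2\sum_{i\ge i_0}\frac1{2^ie_{2^{i+1}}}\le8C_0^2\sum_{k\ge2^{i_0+1}}\frac1{k^2e_k}.$$
Hence (4.6) holds for large $i_0$, and Proposition 4.2 applies. ∎

For convex $f$, this determines all limits that lie in $W$. The $L^2$ limits in $W$ of exact runs from $z^0$ are precisely the dual feasible points with $F(z^\star)<F(z^0)$. Necessity follows from $\chi(z^k)\to0$, Theorem 3.2, and descent.

For example, in denoising the datum $z_d$ is dual feasible. Whenever $F(z_d)<F(z^0)$, the method can thus converge uniformly to the unprocessed datum, while $B_k$ converges in norm to the exact Hessian.

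**Theorem 4.4 (Convergence).** Suppose $\sum_k1/(k^2e_k)=\infty$. Every run with $\|E_k\|=O(e_k)$ has a subsequence converging in $L^2$ to a stationary point $\bar z$, and $F(z^k)\to F(\bar z)$. The operators $E_k$ may be indefinite and of any rank.

*Proof.* The iterates are bounded in $L^2$, and their weak accumulation points are dual feasible by Theorem 3.2. The values $F(z^k)$ are nonincreasing. By Lemma 2.4, it suffices to prove that $\liminf_k\ell(z^k)\le0$.

Suppose instead that $\ell(z^k)\ge\kappa>0$ for all $k\ge k_0\ge1$. Put
$$S_k=1+\|z^0\|_W+\sum_{j<k,\ j\text{ accepted}}\Delta_j\ \ge\ \|z^k\|_W.$$
By (4.2), there is $Q>0$ such that, for $0\le t\le1$,
$$\operatorname{pred}_k(-tz^k)=t\,\ell(z^k)-\frac{t^2}2(B_kz^k,z^k)_W\ge t\kappa-\frac{t^2}2Q(1+e_kS_k^2).$$
Choose
$$t_k=\min\Big\{1,\ \frac\kappa{2Q},\ \frac\kappa{2Qe_kS_k^2},\ \frac{\Delta_k}{S_k}\Big\}.$$
The step $-t_kz^k$ lies in the trust region, so (4.1) gives $\operatorname{pred}_k(d_k)\ge\nu\kappa t_k/2$. As $F$ is bounded below, the sum of $t_k$ over accepted steps is finite. After increasing $k_0$, the minimum defining $t_k$ is attained by its third or fourth entry at every accepted $k\ge k_0$.

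Let $\mathcal I$ be the set of accepted $k\ge k_0$ with $t_k=\Delta_k/S_k$. Let $k_1<k_2<\cdots$ be the other accepted indices $k\ge k_0$. A step in $\mathcal I$ multiplies $S_k$ by $1+t_k$, and $P=\prod_{k\in\mathcal I}(1+t_k)$ is finite. Each step $k_j$ adds at most $\Delta_{\max}$. Therefore
$$S_k\le P\big(S_{k_0}+\Delta_{\max}\,\#\{j:k_j<k\}\big).$$

Since $e_{k_j}\le e_j$, we obtain $t_{k_j}\ge c/(j^2e_j)$ with $c>0$. The series diverges, so there are only finitely many indices $k_j$. Then $S_k$ is bounded, and (2.5) with $v=0$ gives $\ell(z^k)\le C\chi(z^k)\to0$. This is a contradiction. ∎

**Corollary 4.5 (The criterion).** Suppose Assumption 2.2 holds, and let $z^0\in W$ be nonstationary. The following statements are equivalent.

1. Every exact run from $z^0$ with $\|E_k\|=O(e_k)$ has a stationary accumulation point in $L^2$.
2. $\sum_k1/(k^2e_k)=\infty$.

*Proof.* Proposition A.1 provides a point that is accessible, dual feasible, and nonstationary. Apply Theorems 4.3 and 4.4. ∎

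The corollary covers the continuous problem behind the experiments in [1, Section 7]. There $\Omega=(0,1)^2$, $u_d=\sin(2\pi x_1)\sin(2\pi x_2)$, and $\beta=10^{-4}$. The start $z^0=0$ is nonstationary because
$$-(G(0),u_d)=\frac1{32\pi^2}>\sqrt2\,\pi\beta\ge\varphi(u_d).$$

### 4.3. Number of outer iterations

**Theorem 4.6 (Lower bounds on every instance).** Suppose Assumption 2.2 holds, and let $z^0\in W$ be nonstationary.

(i) For $0\le a<1$, there are $c,C>0$ such that, for every $0<\varepsilon\le c$, an exact run from $z^0$ has $\|E_k\|\le C(k+1)^{-a}$ for all $k$, and
$$\chi(z^k)>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-2/(1+a)}.$$

(ii) For every positive, nonincreasing, square-summable sequence $(\omega_k)$, an exact run from $z^0$ has $\|E_k\|\to0$ and $\chi(z^k)\ge\omega_k$ for all large $k$.

In both cases, all steps are accepted and all $E_k$ are positive semidefinite of rank one.

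*Proof.* Take $z^\star$ from Proposition A.1 and fix $c^\star\in(F(z^\star),F(z^0))$. Put $q=(c^\star-F(z^\star))/C_0$, with $C_0$ from Proposition 4.2.

(i) For an integer $I>i_0$ and $Q\ge C_0$, set
$$b_i=2^{-ai},\qquad s_i=\min\big\{2^i/C_0,\ Q\,2^{(1+a)I/2+(i-I)_+}\big\}.$$
Then
$$\sum_{i\ge i_0}\frac{2^i}{b_is_i^2}\le C_0^2\sum_{i\ge i_0}2^{-(1-a)i}+Q^{-2}\sum_{m\in\mathbb Z}2^{(1+a)m-2m_+}.$$
Both series converge. We can therefore fix $i_0$ and $Q$ so that (4.6) holds for every $I>i_0$. Equations (4.7) and (4.8) give the bound on $E_k$ with $C$ independent of $I$. They also give
$$\chi(z^k)\ge\min\big\{2^{-i_0}/C_0,\ qQ^{-1}2^{-(1+a)I/2}\big\}\qquad(k<2^I).$$
For small $\varepsilon$, choose the largest $I$ for which this minimum exceeds $\varepsilon$.

(ii) Replace $\omega_k$ by $\omega_k+k^{-2/3}$, and set $s_i=q/\omega_{2^{i-1}}$. Then $s_i\uparrow\infty$ and $s_i=o(2^i)$. Cauchy condensation gives $\sum_i2^i/s_i^2<\infty$. Hence there are $b_i\in(0,1]$ tending to zero with $\sum_i2^i/(b_is_i^2)<\infty$. Condition (4.6) holds for large $i_0$, and (4.8) gives $\chi(z^k)\ge\omega_{2^i}\ge\omega_k$ on stage $i$. ∎

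For $a=0$, part (i) matches the upper bound of [1, Theorem 4.7]. Part (ii) is also sharp. If all steps are accepted, then $\Delta_k\ge\Delta_0$, and the Cauchy decrease [1, Theorem 4.2] forces $\sum_k\chi(z^k)^2<\infty$.

The exponent in (i) cannot be increased for $0<a<1$ either. Let $f$ be convex and quadratic, let $H$ be its Hessian, and consider an exact run with $E_k\ge0$. Then $\rho_k\ge1$, so $\Delta_k\ge\Delta_0$. If $\theta_k\ge0$ is the trust-region multiplier, then $-(E_k+\theta_kI)d_k$ is a subgradient of $F$ at $z^{k+1}$. Writing $r_k=F(z^k)-F(z^{k+1})$, we obtain
$$r_k\ge(E_kd_k,d_k)_W+\theta_k\|d_k\|_W^2,\qquad\chi(z^{k+1})\le(\|E_k\|r_k)^{1/2}+r_k/\Delta_0 .$$
Some $k\in[n,2n)$ has $r_k=O(1/n)$. If $\|E_k\|=O(k^{-a})$, then $\chi(z^{k+1})=O(n^{-(1+a)/2})$ at that index.

**Remark 4.7 (A safeguard).** One additional scalar test removes the spurious limits. Whenever the current point has $\ell(z)>\varepsilon$, replace it by $(1-t)z$ with $t=\min\{1,\ell(z)/(L\|z\|^2)\}$ and keep the radius. Otherwise perform one iteration of [1, Algorithm 4.3], including its stopping test.

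Each rescaling lowers $F$ by at least $t\ell(z)/2\ge c\varepsilon^2$ for $\varepsilon\le1$. The count in [1, Theorem 4.7] is unaffected by extra descent steps that keep the radius. The total thus remains $O(\varepsilon^{-2})$ for arbitrary bounded $B_k$. The output satisfies $\chi\le\varepsilon$ and $\ell\le\varepsilon$. By Theorem 3.2 and Lemma 2.4, every weak $L^2$ accumulation point of the outputs as $\varepsilon\downarrow0$ is a strong one and is stationary.

## 5. Mesh-dependent tolerances

Let $N\ge2$ and let $\Omega$ be a convex polytope. Let $W_h\subset W$ consist of the continuous piecewise affine functions on a shape-regular, quasi-uniform simplicial mesh of size $h$. Define $\chi_h$ by (2.3) with $W_h$ in place of $W$. Lemma 2.3 holds on $W_h$ with the same proof, dual norms being taken over $W_h$. Constants below are independent of $h$.

We use the following perturbation of a minimizer $\bar z_h$ of $F$ on $W_h$. For $C_2h\le r\le r_0$, with $C_2$ large and $r_0$ small, there is $\psi\in W_h$ supported in a ball of radius $r$ inside $\Omega$ with
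$$\int\psi=0,\qquad\|\psi\|=1,\qquad\|\psi\|_W\le C/r.$$
To obtain it, interpolate two disjoint smooth bumps of width comparable to $r$ and combine them.

Poincaré's inequality on the ball gives $\|\psi\|_*\le Cr$, and Hölder's inequality gives $\varphi(\psi)\le Cr^{N/2-1}\le C$. Realigning the optimal multiplier of $\bar z_h$ inside the ball changes it by at most $Cr^{N/2}\le Cr$ in $L^2$. Hence

$$F(\bar z_h+\psi)\le C,\qquad\chi_h(\bar z_h+\psi)\le\operatorname{dist}\big(0,\partial(F|_{W_h})(\bar z_h+\psi)\big)\le Cr.\tag{5.1}$$

**Theorem 5.1 (Two sharp tolerances).** Let $h\to0$, and let $z_h\in W_h$ satisfy $\sup_hF(z_h)<\infty$ and $z_h\rightharpoonup z$ in $L^2$.

(i) If $\chi_h(z_h)=o(h^{1/2})$, then $z$ is stationary.

(ii) If $\chi_h(z_h)=o(h)$, then also $z_h\to z$ in $L^2$ and $F(z_h)\to F(z)$.

With $O$ in place of $o$, statement (ii) fails for every $f$. Statement (i) then fails for (1.2) on the unit square with $u_d=0$.

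*Proof.* Let $y_h$ be $z_h$ plus its proximal step, so that $\|y_h-z_h\|_W\to0$. There is $\mu_h\in K$ aligned with $y_h$ such that

$$\Big|(G(z_h),v)+\int\mu_h\cdot\nabla v\Big|\le\chi_h(z_h)\|v\|_W\qquad(v\in W_h).\tag{5.2}$$

Taking a weak limit of $\mu_h$ and approximating test functions in $W$ shows that $z$ is dual feasible. The inverse estimate and (2.5) give $\ell(z_h)\le C\chi_h(z_h)/h$. Lemma 2.4 now proves (ii).

For (i), let $T_j$ be truncation at $\pm M$, where $M=2^j$. Let $v_h^j$ be the nodal interpolant of $T_jy_h$. For an affine function on a simplex $S$, the oscillation is comparable to $h$ times the length of the gradient. On $S$ we have
$$\operatorname{osc}_Sv_h^j\le\min\{2M,\operatorname{osc}_Sy_h\},\qquad|v_h^j-T_jy_h|\le\operatorname{osc}_Sy_h.$$
Since $\varphi(y_h)$ is bounded, it follows that
$$\|\nabla v_h^j\|^2\le CM/h,\qquad\|v_h^j-T_jy_h\|_{L^1}\le Ch.$$
Compactness in BV gives $y_h\to z$ in $L^1$. Thus, for fixed $j$, we have $v_h^j\to T_jz$ in $L^2$, and the right side of (5.2) with $v=v_h^j$ tends to zero.

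Call $S$ *cut* if $m_S:=\max_S|y_h|>M$ and $v_h^j$ is not constant on $S$. On every other simplex, $\nabla v_h^j$ equals $\nabla y_h$ or zero, so $\mu_h$ is aligned with $v_h^j$ there. Let $a_h^j$ be the integral of $|\nabla v_h^j|$ over the cut simplices. Then
$$\int\mu_h\cdot\nabla v_h^j\ge\varphi(v_h^j)-2\beta a_h^j,$$
and (5.2) yields

$$\varphi(T_jz)+(G(z),T_jz)\le2\beta\liminf_ha_h^j.\tag{5.3}$$

On a cut simplex, $\operatorname{osc}_Sy_h\ge m_S-M$. Therefore
$$\operatorname{osc}_Sv_h^j\le\min\Big\{1,\frac{2M}{m_S-M}\Big\}\operatorname{osc}_Sy_h\le\frac{3M}{m_S}\operatorname{osc}_Sy_h.$$
The sum of $3M/m_S$ over all $M=2^j<m_S$ is at most six. Hence $\sum_ja_h^j\le C$, and Fatou's lemma shows that the right side of (5.3) tends to zero as $j\to\infty$. Lower semicontinuity gives $\ell(z)\le0$, which proves (i).

For sharpness of (ii), take $r=C_2h$ in (5.1). Along a subsequence, $\bar z_h$ converges in $L^2$ to some $z$, by (ii). The points $z_h=\bar z_h+\psi$ satisfy $\chi_h(z_h)\le Ch$ and $z_h\rightharpoonup z$. However, $\|z_h-z\|\to1$ and $\liminf_hF(z_h)\ge F(z)+\alpha/2$.

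For sharpness of (i), let $u_d=0$ and $z=a\operatorname{sign}(x_1-\frac12)$ with $a>0$. By reflection symmetry, $G(z)$ has mean zero. Since $G(0)=0$, we have $\|G(z)\|\le La$. For small $a$, the planar Sobolev–Poincaré inequality then gives
$$|(G(z),v)|\le\varphi(v)/2\qquad(v\in L^2).$$
Thus $z$ is dual feasible, while $\ell(z)\ge\varphi(z)/2>0$.

The nodal interpolants $z_h$ of $z$ have bounded objective values, $\|z_h-z\|\le Ch^{1/2}$, and $|A(z_h)|\le Ch$. By (2.4), $\chi_h(z_h)\le Ch^{1/2}$. ∎

These scales are reached on practical meshes. On the finest mesh of [1], the patch of an interior node has area $3/512^2$. With $\beta=10^{-4}$, realigning a multiplier on that patch changes the residual by less than $7\cdot10^{-7}$, which is below the tolerance $10^{-6}$ used there. We do not claim that the reported controls are affected.

If the starting point may vary, slow convergence needs no adversarial model. Fix $0<t\le1/L$ and consider the proximal-gradient iteration

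$$z^{k+1}=\operatorname{prox}_{t\varphi}\big(z^k-t\nabla f(z^k)\big),\tag{5.4}$$

where the gradient and proximal map are taken in $(W_h,\|\cdot\|_W)$. Algorithm 4.3 of [1], with $B_k=LI$ and exactly computed Cauchy steps, has this form as long as the steps are shorter than $\Delta_0$.

**Theorem 5.2 (Proximal-gradient steps).** Let $f$ be strongly convex on $L^2$. There are $c,C>0$ such that, for $0<h,\varepsilon\le c$, some $z^0\in W_h$ with $F(z^0)\le C$ has the following property. All steps of (5.4) are shorter than $\Delta_0$, and
$$\chi_h(z^k)>\varepsilon,\qquad F(z^k)-F(\bar z_h)\ge c\qquad\text{for all }k\le c\min\{\varepsilon^{-2},h^{-2}\}.$$

*Proof.* Take $z^0=\bar z_h+\psi$ as in (5.1). Strong convexity gives $F(z^0)-F(\bar z_h)\ge2c_1$ for a constant $c_1>0$. Put $g_k=\operatorname{dist}(0,\partial(F|_{W_h})(z^k))$.

The map $I-t\nabla f$ is nonexpansive. Proximal optimality and the second inequality in (2.4), with $\tau=t$, therefore give
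$$g_{k+1}\le\|z^{k+1}-z^k\|_W/t\le g_k\le Cr.$$
The steps are thus shorter than $\Delta_0$ for small $r$. Convexity gives
$$F(z^k)-F(z^{k+1})\le g_k\|z^{k+1}-z^k\|_W\le Cr^2.$$
Hence $F(z^k)-F(\bar z_h)\ge c_1$ for $k\le c_2r^{-2}$.

The iteration map is nonexpansive and fixes $\bar z_h$, so $\|z^k-\bar z_h\|_W\le C/r$. Convexity and (2.5) with $v=\bar z_h$ now give $\chi_h(z^k)\ge c_3r$ for these $k$. Choose $r=\max\{C_2h,2\varepsilon/c_3\}$. ∎

By the inverse estimate, $f$ is strongly convex on $(W_h,\|\cdot\|_W)$ with modulus at least $ch^2$. The standard linear and sublinear rates for (5.4) then give the upper bound $O(\min\{\varepsilon^{-2},h^{-2}\log(1/\varepsilon)\})$. Theorem 5.2 is therefore sharp up to the logarithm.

## Appendix A. Analysis of the control problem

### A.1. Verification of the assumptions

For (1.2), the cost term bounds the sublevel sets, and $\lambda(z)\in H_0^1(\Omega)$ is the adjoint state. By [1, Proposition 6.1 and Appendix A.1], $f\in C^2(L^2)$ and
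$$f''(z)[d,e]-\alpha(d,e)=\int(1-6u\lambda)v_dv_e .$$
Here $v_d\in H_0^1$ solves $-\Delta v_d+3u^2v_d=d$, and $\|u\lambda\|$ is bounded independently of $z$.

Testing the equation with $v_d$ gives $\|\nabla v_d\|\le C\|d\|_*$. Since $H_0^1\subset L^4$ for $N\le4$, the integral is bounded by $C\|d\|_*\|e\|_*$. Integration along segments proves Assumption 2.1. The same estimate with $(1-6u\lambda)_+$ proves (4.2) for the full curvature model of [1], which dominates the projected one.

### A.2. Existence of spurious targets

We use the following theorem of Bouchut, Carstensen, and Ern [4, Theorem 1.1], in the form applied in [1, Appendix A.2]. If $\Omega$ is bounded and convex, $a>0$, and $g\in H^1(\Omega)$, then the minimizer of $\frac a2\|x\|^2+|Dx|(\Omega)-(g,x)$ belongs to $H^1(\Omega)$.

**Proposition A.1.** Under Assumption 2.2, from every nonstationary $z^0\in W$ some dual feasible, nonstationary $z^\star\in W$ is accessible.

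*Proof.* Put $p=p(z^0)\ne0$. For $0\le t\le1$,
$$F(z^0+tp)\le F(z^0)-t\|p\|_W^2/\tau+Lt^2\|p\|^2/2 .$$
Thus $v=z^0+t_0p$ is accessible for small $t_0>0$. Let $U$ be the connected component containing $v$ of the open set $\{F<F(z^0)\}\subset W$. Appending polygonal paths shows that every point of $U$ is accessible.

Fix $\tilde c\in(F(v),F(z^0))$. For $0<\theta\le\frac12$ and $\psi\in W$ with $\varphi(\psi)=\theta$, set
$$\tilde\varphi(z)=(1-\theta)\varphi(z-\psi),\qquad\tilde F=f+\tilde\varphi .$$
On $\{\tilde F\le\tilde c\}$, both $\|G(z)\|$ and $\varphi(z-\psi)$ are bounded by a constant $Q$ independent of $\theta$ and $\psi$. On that set, $F\le\tilde c+\theta(Q+1)$. Also, $\tilde F(v)\le F(v)+\theta$.

Choose $\theta$ so small that $\tilde c+\theta(Q+1)<F(z^0)$ and $F(v)+\theta<\tilde c$. Then choose for $\psi$ a sawtooth so fine that

$$Q\|\psi\|<(1-\theta)\theta.\tag{A.1}$$

Let $\tilde U\subset U$ be the component of $\{\tilde F<\tilde c\}\subset W$ containing $v$, and let $m=\inf_{\tilde U}\tilde F$. Take $z_n\in\tilde U$ with $\tilde F(v)\ge\tilde F(z_n)\to m$ and $z_n\rightharpoonup z^\star$ in $L^2$. Then $\tilde F(z^\star)\le m$.

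For $w\in W$ and $0\le t\le1$,
$$\tilde F(z_n+t(w-z_n))\le\tilde F(z_n)+tq_n+C_wt^2,\qquad q_n:=(G(z_n),w-z_n)+\tilde\varphi(w)-\tilde\varphi(z_n).$$
The numbers $q_n$ are bounded. For $t$ below a threshold independent of $n$, these points therefore stay in $\tilde U$, and the left side is at least $m$. Letting $n\to\infty$ and then $t\downarrow0$ gives $\liminf_nq_n\ge0$. Weak lower semicontinuity and (2.1) yield

$$(G(z^\star),w-z^\star)+\tilde\varphi(w)-\tilde\varphi(z^\star)\ge0\qquad(w\in L^2).\tag{A.2}$$

Consequently, $z^\star-\psi$ minimizes
$$x\mapsto\tfrac\alpha2\|x\|^2+(\alpha\psi+\lambda(z^\star),x)+(1-\theta)\varphi(x).$$
The quoted theorem gives $z^\star\in W$. By Assumption 2.1, on the segment from $z_n$ to $z^\star$,
$$\tilde F\le\tilde F(v)+L_0\|z_n-z^\star\|_*\|z_n-z^\star\|.$$
This is less than $\tilde c$ for large $n$. Hence $z^\star\in\tilde U$, and $z^\star$ is accessible.

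Taking $w=z^\star+x$ in (A.2) gives $-(G(z^\star),x)\le(1-\theta)\varphi(x)$. So $z^\star$ is dual feasible and $\ell(z^\star)\ge\theta\varphi(z^\star)$. If $z^\star$ were constant, the choice $w=z^\star+\psi$ would give $(G(z^\star),\psi)\ge(1-\theta)\theta$, contrary to (A.1). Therefore $\ell(z^\star)>0$, and $z^\star$ is not stationary. ∎
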